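# Context Affords Invariance, up to a Cap

Claude

*Autonomous unpublished manuscript*

## Abstract

Two recipes compete in domain generalization. Invariant learning asks that a prediction mean the same thing in every environment, while in-context learning adapts the prediction to unlabeled examples from the environment at hand. Gupta et al. (2023) suggest that the two are compatible, because context can reveal invariances that the input alone lacks. Their argument gives the learner population statistics of the environment. We ask what remains when the context is a finite sample.

For binary classification over polynomial families of environments, we characterize when a predictor with a softmax head can be exactly invariant, and we compute its optimal risk as the context grows. Invariance then costs exactly a *cap* on the confidence of the predictor. The cap is determined by *phantom environments*, which continue the family algebraically and need not be probability distributions. A complex-valued continuation can rule out invariance at every context length. Phantoms stop mattering once the predictor chooses how much context to read. We also find two sharp thresholds. The first is the context length at which invariance appears in the linear example of Gupta et al. The second shows that, in two-bit Colored MNIST, exactly $k-1$ context examples let a spurious feature pass an invariance test on $k$ environments.

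## 1 Introduction

A diagnostic model that reports a 90% chance of tumor should be right nine times out of ten in every hospital that uses it. This requirement is the invariance principle (Peters et al., 2016; Arjovsky et al., 2019), phrased as calibration across environments (Wald et al., 2021). For predictors that see one input at a time, it is often met by discarding useful features, and sometimes it cannot be met at all.

In-Context Risk Minimization (ICRM; Gupta et al., 2023) points to a way out. Its predictor $h(x;c)$ also reads a context $c$ of unlabeled inputs from the current environment, and zooms in on the risk minimizer of that environment. Gupta et al. argue that this mechanism can itself be invariant. Indeed, if an infinite context identifies the environment, then the local Bayes predictor is a single function of $(x,c)$ that is calibrated everywhere. A finite context, however, is noisy, and the effect of its noise varies between environments. Can a finite context afford exact invariance, and does the price vanish as the context grows?

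We show that it often can, and that the price generally does not vanish. With a context of fixed length, the invariance constraints are polynomial identities in the data distribution. They therefore extend to environments that nobody specified. Our main result (Theorem 1) extracts two obstructions from these environments. It proves that, for predictors with a softmax head, there are no others, and it gives the limiting risk in closed form. Table 1 summarizes the picture.

| context | range of invariant predictions | best invariant risk |
|---|---|---|
| infinite | unrestricted | Bayes risk |
| finite, length chosen by the predictor | shared by all environments | capped Bayes risk (Theorem 2) |
| fixed length, however large | shared by all environments and phantoms | capped Bayes risk (Theorem 1) |

*Table 1: Three ways to read context, and what each achieves when invariance is feasible.*

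Section 2 states the problem and Section 3 introduces phantoms. Section 4 gives the characterization, and Section 5 relaxes fixed length and exactness. Section 6 works out examples, and Section 7 discusses what remains open. Proofs are in Appendix A and related work is in Appendix B.

## 2 The problem of invariance in context

Each environment $e\in\mathcal E$ is a distribution $P^e$ of an input $X\in\mathcal X$ and a label $Y\in\{0,1\}$. Its Bayes predictor is $\eta^e(x)=P^e(Y=1\mid X=x)$, and its base rate is $m^e=P^e(Y=1)$. A context $C_t$ consists of $t$ further independent inputs from $P^e$. A predictor $h$ maps $(X,C_t)$ to a possibly random output $H\in[0,1]$. It is **invariant** if

$$\mathbb E^e[Y\mid H]=H\qquad\text{for all } e\in\mathcal E. \tag{1}$$

Any representation $\Phi(X,C_t)$ for which $\mathbb E^e[Y\mid\Phi]$ does not depend on $e$ yields such a predictor. Under (1), the cross-entropy risk is $R^e(h)=\mathbb E^e\,\Psi(H)$, where $\Psi$ is the binary entropy.

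We call a predictor **soft** if it has a finite set of at least two outputs, each having positive probability on every $(x,c)$. This describes a next-token predictor that samples its answer from a softmax head.

Our benchmark is the Bayes predictor with capped confidence. Let $Q^e$ be the quantile function of $\eta^e(X)$. For $0\le a\le m^e\le b\le1$, the **capped risk** is

$$R^e_{[a,b]}=\int_0^1\Psi(G'(w))\,dw,\qquad G(w)=\max\Big\{\int_0^wQ^e,\ \ aw,\ \ m^e-b(1-w)\Big\}. \tag{2}$$

In words, we pool the largest values of $\eta^e$ until their average falls to $b$, and the smallest until their average rises to $a$. If the two pools would overlap, we output only $a$ and $b$. This is the least risk of a predictor that is calibrated in $e$ and has outputs in $[a,b]$ (Lemma 1). It equals the Bayes risk when $\eta^e$ takes values in $[a,b]$.

## 3 Phantom environments

Unless stated otherwise, $\mathcal X$ is finite and $\Delta$ is the simplex of distributions on it. We describe an environment by the vectors $p_x=P(X=x)$ and $q_x=P(X=x,Y=1)$. To zoom in, the learner must be able to recover $q$ from $p$. We use a polynomial version of the amortization hypothesis of Gupta et al.

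**Assumption 1 (Polynomial amortization).** There is a polynomial map $q(\cdot)$ with $q^e=q(p^e)$ for all $e$. The marginals $p^e$ have positive entries and form a nonempty compact set, which we identify with $\mathcal E$.

Every finite family with distinct positive marginals qualifies, by interpolation. The map $q$ is linear under covariate shift, and for mixtures of subpopulations with linearly independent marginals. Some polynomial structure is unavoidable, since (1) forces $m^e=\mathbb E^eH$ to be a polynomial in $p^e$. We write $m(p)=\sum_xq_x(p)$ and $\eta_x(p)=q_x(p)/p_x$.

Let $\mathcal I$ be the ideal of real polynomials vanishing on $\mathcal E$. Let $V\subset\mathbb C^{\mathcal X}$ be its zero set, the Zariski closure of $\mathcal E$. A **phantom** is a point of $K=V\cap\Delta$, and it is **positive** if all its entries are. Every environment is a phantom. At other phantoms, the "probabilities" $\eta_x$ may leave $[0,1]$.

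For a compact set $S$ with $\mathcal E\subset S\subset K$, define

$$I(S)=\{v\in\mathbb R:\ q(p)-vp\text{ has a positive and a negative entry, for every }p\in S\}.$$

The entries are monotone in $v$ and $S$ is compact, so $I(S)$ is an open, possibly empty, subinterval of $(0,1)$. The **cap** and the **weak cap** are

$$I=I(K),\qquad W=\bigcap_{p\in K\text{ positive}}\big[\min_x\eta_x(p),\ \max_x\eta_x(p)\big].$$

Both describe the confidence levels that all phantoms can support. We always have $I\subset W$. Moreover, $I$ is the interior of $W$ if $\mathcal E$ is finite, or if $V$ meets the boundary of $\Delta$ transversally in the sense of Lemma 3.

The second obstruction comes from **blind points**. These are the points $p\in V$, real or complex, with $q(p)=m(p)p$, where input and label are formally independent. Let $\mathcal J$ be the ideal generated by $\mathcal I$ and the entries of $r=q-mp$. The **blind polynomial** $\chi$ is the monic generator of

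$$\{F\in\mathbb R[z]:\ F(m)\in\mathcal J\},$$

with $\chi=0$ if this ideal is zero. If there are no blind points, then $\chi=1$. Whenever $\chi\neq0$, its roots are the base rates of the blind points (Appendix A.2).

## 4 Invariant prediction via in-context learning

We begin with restrictions that hold for every predictor.

**Proposition 1 (Phantom obstructions).** *Under Assumption 1, suppose that $h$ is invariant, with any fixed context length. Then:*

1. *The output lies in $W$ almost surely, $m(K)\subset W$, and $R^e(h)\ge R^e_W$ for all $e$.*
2. *The polynomial $\chi$ is nonzero, and its roots are simple and lie in $W$. In every environment, $h$ outputs each root with positive probability.*

For example, take label shift with two distinct class-conditionals of full support and an interval of priors. The priors $0$ and $1$ are positive phantoms, with $\eta\equiv0$ and $\eta\equiv1$. Hence $W$ is empty, and no context length affords invariance.

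Our main result is a converse.

**Theorem 1 (Capped zoom-in).** *Under Assumption 1, a soft invariant predictor exists for some context length if and only if*

$$m(K)\subset I,\quad\text{and}\quad\chi\text{ is nonzero with all its roots simple and in }I. \tag{3}$$

*Suppose that (3) holds, and write $I=(a,b)$. Every soft invariant predictor satisfies $R^e(h)\ge R^e_{[a,b]}$. Conversely, for every $\epsilon>0$ and all sufficiently large $t$, some soft invariant predictor satisfies*

$$R^e(h)\le R^e_{[a,b]}+\epsilon\qquad\text{for all }e\in\mathcal E.$$

The predictor in Theorem 1 is exactly calibrated on a possibly infinite family, using a context of fixed length. It is nearly optimal in all environments at once. In the limit, environments affect one another only through the two numbers $a$ and $b$.

Softness costs little. Suppose that $I$ is the interior of $W$. Then Proposition 1 shows that the limit in Theorem 1 is optimal among *all* invariant predictors of fixed length. The two results also decide whether any such predictor exists, except when a base rate or a root of $\chi$ falls exactly on an endpoint of $W$.

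A finite family has no phantoms other than its members. In that case the result extends to arbitrary inputs.

**Corollary 1 (Finitely many environments).** *Consider finitely many environments on any input space, with distinct and mutually absolutely continuous marginals. Let $a=\max_e\operatorname{ess\,inf}\eta^e$ and $b=\min_e\operatorname{ess\,sup}\eta^e$, and suppose that all base rates lie in $(a,b)$. Then every invariant predictor has $R^e(h)\ge R^e_{[a,b]}$, and invariant predictors approach these bounds simultaneously as $t\to\infty$.*

Phantoms nonetheless matter with finitely many training environments. Suppose that $p$ and $q$ are polynomials of degree at most $L$ in a parameter $\theta\in[0,1]^d$. Each constraint $\mathbb E[(Y-H)1_{H\in B}]=0$ has degree at most $L(t+1)$ in $\theta$. So invariance on $\binom{L(t+1)+d}{d}$ generic environments implies invariance on the whole family. With many training environments the phantoms set the cap, whereas with very long contexts only the training environments do.

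## 5 Phantoms under the lens of stopping and approximation

A **sequential** predictor sees the query and then reads context examples until it decides to answer. It must stop almost surely in every environment. Let $\tau$ be the number of examples it reads, and put

$$a_0=\max_{p\in\mathcal E}\min_x\eta_x(p),\qquad b_0=\min_{p\in\mathcal E}\max_x\eta_x(p).$$

**Theorem 2 (Sequential zoom-in).** *Under Assumption 1, every invariant sequential predictor has outputs in $[a_0,b_0]$. Hence it requires $m(\mathcal E)\subset[a_0,b_0]$ and has risk at least $R^e_{[a_0,b_0]}$. Conversely, suppose that $m(\mathcal E)\subset(a_0,b_0)$. For every $\epsilon>0$ there are an invariant sequential predictor and constants $M,\kappa>0$ such that, for all $e$ and $t$,*

$$R^e(h)\le R^e_{[a_0,b_0]}+\epsilon,\qquad P^e(\tau>t)\le M\exp(-\kappa t).$$

Neither phantoms nor blind points appear in this statement. Now define the calibration error

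$$\mathrm{CE}(h)=\sup_e\mathbb E^e\big|\mathbb E^e[Y\mid H]-H\big|.$$

Truncating the predictor of Theorem 2 after $t$ examples gives a fixed-length predictor with $\mathrm{CE}\le2M\exp(-\kappa t)$. The next result shows that this exponential order is the best possible for a predictor that leaves the range of a phantom by a fixed amount.

**Proposition 2 (Robust cap).** *Under Assumption 1, let $\mathcal E=\{p(\theta):\theta\in[0,1]^d\}$ for a polynomial map $p(\cdot)$. Suppose that $p^*=p(\theta^*)$ has positive entries, where $\theta^*\in\mathbb R^d$. There is a constant $M$ such that, for every $t$, every predictor with context length $t$, and every $e$,*

$$\mathbb E^e\operatorname{dist}\big(H,\ [\min_x\eta_x(p^*),\max_x\eta_x(p^*)]\big)\le M^{t+1}\,\mathrm{CE}(h).$$

## 6 Examples

This section answers three questions.

1. How much context does the linear example of Gupta et al. need?
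2. How much context lets a spurious feature pass as invariant?
3. Do complex blind points occur in simple problems?

### 6.1 The linear example

Consider the regression problem

$$x\sim\mathcal N(\mu^e,\Sigma),\qquad y=\alpha^\top x+\beta^\top\mu^e+\xi.$$

Here $\Sigma\succ0$ and $\alpha\ne0$, the noise $\xi$ is independent and centered with finite variance, and the means $\mu^e$ fill a nonempty open set. Invariance is (1) for real-valued, square-integrable $H$. Gupta et al. study the two-dimensional case and give $\mu^e$ to the learner. With a sampled context, there is a threshold.

**Proposition 3 (Linear threshold).** *For $t\ge1$, an invariant predictor, linear or not, exists if and only if*

$$t\ge t_*:=\frac{4\,\beta^\top\Sigma(\alpha+\beta)}{\alpha^\top\Sigma\alpha}.$$

*In that case, let $\bar x$ be the mean of the query and the context. Among invariant predictors, the squared error in every environment is minimized by*

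$$H=(\alpha+\beta)^\top\bar x+\lambda_t\,\alpha^\top(x-\bar x),\qquad\lambda_t=\tfrac12\Big(1+\sqrt{1-t_*/t}\Big).$$

For their model $y=\alpha x_1+\beta\mu_2^e+\xi$, the threshold is $4(\beta^2\sigma_2^2+\alpha\beta\sigma_{12})/(\alpha^2\sigma_1^2)$. When $t_*>0$, the invariant predictor compensates for noise in the context by shrinking the coefficient $\alpha$.

### 6.2 Colored MNIST

In the two-bit model (Kamath et al., 2021), $Y$ is a fair bit and $X=(U_1,U_2)$, with $U_i=(2Y-1)N_i$. The signs $N_1,N_2$ are independent of each other and of $Y$. The *shape* $U_1$ has a fixed reliability $\mathbb EN_1=\sigma\in(0,1)$. The *color* $U_2$ has a varying reliability $\mathbb E^eN_2=\rho_e$.

Wald et al. (2021) showed that, without context, calibration on two environments selects the shape predictor $(1+\sigma U_1)/2$. It turns out that each context example cancels one training environment.

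**Proposition 4 (Spurious zoom-in).**

1. *Consider $k$ environments with distinct marginals on any input space, and a deterministic invariant predictor $h_0(x)$. Suppose that $h_0$ has a level set which, in every environment, has positive probability and on which $\eta^e$ is not almost surely constant. Then some invariant predictor with $k-1$ context examples has strictly smaller risk than $h_0$ in every environment.*
2. *In the two-bit model with $k$ distinct values $\rho_e\in(-1,1)\setminus\{0\}$, some invariant predictor beats the shape predictor in a training environment if and only if $t\ge k-1$. Every such predictor is strictly worse than the shape predictor at $\rho=0$.*

The standard parameters are $\sigma=0.5$ and $\rho_e\in\{0.6,0.8\}$, so one context example suffices. Corollary 1 gives the cap $[1/13,12/13]$, which is the full range of $\eta^e$ at $\rho=0.6$. With long contexts, exactly invariant predictors therefore approach the Bayes risk of that environment, whose Bayes rule follows color over shape.

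### 6.3 Blind points

Let $X=(U_1,U_2)$, where $U_1\sim\mathrm{Bernoulli}(\theta)$ and $U_2$ is an independent fair sign. For $\theta\in[1/3,2/3]$, let

$$P^\theta(Y=1\mid X)=m(\theta)+U_2\,s(\theta).$$

Then $V$ is the complex $\theta$-line and $K$ is the segment $[0,1]$. The ideal $\mathcal J$ corresponds to $(s)\subset\mathbb R[\theta]$, and

$$I=\Big(\max_{[0,1]}(m-s),\ \min_{[0,1]}(m+s)\Big).$$

Table 2 applies Proposition 1 and Theorem 1, for any $0<\delta\le1/20$.

| $m(\theta)$ | $s(\theta)$ | $\chi(z)$ | invariant predictors of fixed length |
|---|---|---|---|
| $\frac12+\delta\theta^2$ | $\frac14$ | $1$ | exist, but need context, since $m$ is not affine |
| $\frac12$ | $\frac14+\delta\theta^2$ | $z-\frac12$ | exist, and must sometimes output $\frac12$ |
| $\frac12+\delta\theta$ | $\frac14+\delta\theta^2$ | $(z-\frac12)^2+\frac\delta4$ | none, because the roots are not real |
| $\frac12+\delta\theta$ | $\frac1{16}(1+\theta)^2$ | $(z-\frac12+\delta)^2$ | none, because the root is double |

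*Table 2: In all four families $m(K)\subset I$, so the blind polynomial alone decides existence.*

As $\delta\to0$, the Bayes predictors in the third row become arbitrarily close to one another. Yet no context length makes any predictor invariant, because the signal vanishes at $\theta=\pm i/(2\sqrt\delta)$. By Theorem 2, all four families admit invariant sequential predictors.

## 7 Discussion

A finite context can create exact invariances that the input alone lacks, which supports the proposal of Gupta et al. The limit of long contexts nevertheless differs from an infinite context, and the cap measures the difference. Context also weakens invariance as a safeguard. Proposition 4 makes concrete their warning about zooming in on spurious correlations: the number of environments in an invariance test must grow with the context length.

Our results are at the population level, and our constructions for classification use randomization. Theorem 1 assumes finite inputs and binary labels, and it gives no bound on the context length needed. Finding that bound, treating more classes, and settling the boundary cases for predictors that are not soft remain open.

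## Appendix A Theorems and proofs

### A.1 The capped risk

For a bounded random variable $Z$, let $G_Z(w)$ be the integral of its quantile function over $[0,w]$. We use the classical description of the convex order (Strassen, 1965). There is a coupling with $\mathbb E[Z'\mid Z]=Z$ if and only if $G_Z\ge G_{Z'}$, with equality at $w=1$.

**Lemma 1.** *Fix an environment on any input space, and let $0\le a\le m^e\le b\le1$. Every predictor that is calibrated in $e$ and has outputs in $[a,b]$ has risk at least $R^e_{[a,b]}$, whatever context it reads. A randomized predictor without context attains this risk, with finitely many outputs if $\mathcal X$ is finite. The risk $R^e_{[a,b]}$ is jointly continuous in $a$, $b$ and the law of $\eta^e(X)$.*

*Proof.* The function $G$ in (2) is convex, with $G(0)=0$ and $G(1)=m^e$. It dominates $aw$ and $m^e-b(1-w)$, so its slopes lie in $[a,b]$. Hence $G=G_{H^*}$ for some random variable $H^*\in[a,b]$. Couple $H^*$ with $\eta^e(X)$ so that $\mathbb E[\eta^e(X)\mid H^*]=H^*$. Sampling $H^*$ given $\eta^e(X)$ yields a calibrated predictor with risk (2). If $\mathcal X$ is finite, then $G$ is piecewise linear, so $H^*$ takes finitely many values.

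Now let $H\in[a,b]$ be calibrated. The context is independent of $(X,Y)$, so $\mathbb E[\eta^e(X)\mid H]=\mathbb E[Y\mid H]=H$. Thus $G_H$ dominates the first term of the maximum in (2). It dominates the other two because $H\in[a,b]$ and $\mathbb EH=m^e$. So $G_H\ge G_{H^*}$, and Jensen's inequality gives $\mathbb E\Psi(H)\ge\mathbb E\Psi(H^*)$.

Finally, $G$ depends continuously on the data. The derivatives of convergent convex functions converge almost everywhere, so dominated convergence gives continuity. ∎

### A.2 Proof of Proposition 1

Let $h(\cdot\mid x,c)$ be the law of the output, and let $\nu=\sum_{x,c}h(\cdot\mid x,c)$. Let $h_v(x,c)\ge0$ be the density of $h(\cdot\mid x,c)$ with respect to $\nu$. Define a vector $f_v$ of polynomials by

$$f_{v,x}(p)=\sum_{c\in\mathcal X^t}h_v(x,c)\prod_{i=1}^tp_{c_i}.$$

Its coefficients are nonnegative, and for $\nu$-almost every $v$ they are not all zero. Also $\int f_v\,d\nu=(\sum_xp_x)^t\,\mathbf 1$. In the environment $p$,

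$$P(H\in B)=\int_Bp\cdot f_v\,d\nu,\qquad\mathbb E[(Y-H)1_{H\in B}]=\int_B(q-vp)\cdot f_v\,d\nu. \tag{4}$$

Apply invariance on a countable dense subset of $\mathcal E$, and use continuity in $p$. This shows that, for $\nu$-almost every $v$,

$$(q-vp)\cdot f_v\in\mathcal I,\quad\text{and hence}\quad(q-vp)\cdot f_v=0\ \text{ on }V. \tag{5}$$

*Part 1.* At a positive phantom, (5) reads $\sum_xp_xf_{v,x}(\eta_x-v)=0$. The weights $p_xf_{v,x}$ are nonnegative and not all zero. Thus $v\in W$ for $\nu$-almost every $v$. At any phantom, integrating (5) gives $m(p)=\int v\,(p\cdot f_v)\,d\nu$. This is an average of outputs, so it lies in $W$. Lemma 1 gives the risk bound.

*Part 2.* Put $u_v=p\cdot f_v$. Since $q-vp=r+(m-v)p$, equation (5) gives $(m-v)u_v\in\mathcal J$. Let $\Omega\subset W$ be any set of full $\nu$-measure on which this holds.

The polynomials $u_v$ lie in a finite-dimensional space. So their integral $(\sum_xp_x)^{t+1}$ is a linear combination of finitely many $u_{v_j}$, with distinct $v_j\in\Omega$. This integral equals $1$ modulo $\mathcal J$. Multiplying by $\prod_j(m-v_j)$ therefore shows that $\prod_j(m-v_j)\in\mathcal J$.

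Thus $\chi$ divides $\prod_j(z-v_j)$. In particular, $\chi$ is nonzero and has simple roots, all in $\Omega$. We may delete any null set from $\Omega$, so each root is an atom of $\nu$. Every pair $(x,c)$ has positive probability in every environment, so each root is output with positive probability. ∎

*Roots of $\chi$.* Suppose that $\chi\ne0$. The blind points are the complex zeros of $\mathcal J$, so their base rates are roots of $\chi$. These base rates form a finite set closed under conjugation. Let $F$ be the real monic polynomial with exactly these roots. By the Nullstellensatz, a power of $F(m)$ lies in $\mathcal J$, so $\chi$ has no other roots. If there are no blind points, the Nullstellensatz gives $1\in\mathcal J$, and so $\chi=1$.

### A.3 A continuous oracle

We first solve the problem for an oracle that knows $p$. For a finite set of outputs $T$ and an array $f=(f_v)_{v\in T}$ with $f_v\in\mathbb R^{\mathcal X}$, put

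$$A(p)f=\Big(\big((q(p)-vp)\cdot f_v\big)_{v\in T},\ \sum_{v\in T}f_v\Big),\qquad\zeta=(0,\mathbf 1),$$

$$\mathcal R(p,f)=\sum_{v\in T}\Psi(v)\,p\cdot f_v.$$

For $p\in\mathcal E$, a nonnegative solution of $A(p)f=\zeta$ describes a calibrated predictor. It outputs $v$ on the input $x$ with probability $f_{v,x}$, and its risk is $\mathcal R(p,f)$.

**Lemma 2.** *Let $S$ be compact, with $\mathcal E\subset S\subset K$ and $m(S)\subset I(S)=(a,b)$.*

1. *If $|T|\ge2$, then $A(p)$ is surjective for all $p\in S$.*
2. *Let $\epsilon>0$, and let $T_0\subset(a,b)$ be finite. There are a finite set $T$ with $T_0\subset T\subset(a,b)$ and $|T|\ge2$, and a continuous array $\phi$ on $S$ with positive entries, such that*

$$A(p)\phi(p)=\zeta\ \text{ on }S,\qquad\mathcal R(p,\phi(p))<R^p_{[a,b]}+\epsilon\ \text{ on }\mathcal E.$$

*Proof.* For $p\in S$, some vector $q-vp$ has entries of both signs. Hence $p$ and $q$ are linearly independent. A left null vector $((\lambda_v)_v,\mu)$ of $A(p)$ satisfies $\lambda_v(q-vp)=-\mu$ for all $v\in T$. Two distinct values of $v$ give linearly independent vectors $q-vp$. So $\mu=0$, and then every $\lambda_v=0$. This proves part 1.

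For part 2, call $f$ *good at $p$* if it has positive entries, solves $A(p)f=\zeta$, and satisfies the risk inequality in case $p\in\mathcal E$. All output sets below are finite subsets of $(a,b)$ with at least two elements.

*Step 1: a positive solution exists at each $p\in S$.* Choose $g$ with $p\cdot g=0$ and $q\cdot g=1$. For small $\delta>0$, take $T=\{m(p)\pm\delta\}$ and $f_{m(p)\pm\delta}=(\mathbf 1\pm\delta g)/2$.

*Step 2: outputs can be added.* Let $f$ be a positive solution at $p$ with outputs $T$, and let $T'\supset T$. For $v\in T'\setminus T$, the vector $q-vp$ has both signs, so it is orthogonal to some positive vector $g_v$. By part 1, there are vectors $u_v\perp q-vp$, for $v\in T$, with

$$\sum_{v\in T}u_v=-\sum_{v\in T'\setminus T}g_v.$$

Use $f_v+\delta u_v$ on $T$ and $\delta g_v$ on $T'\setminus T$. For small $\delta>0$ this is a positive solution, and its risk differs from that of $f$ by $O(\delta)$. In particular, it is good if $f$ is.

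*Step 3: a good array exists at each $p\in S$.* Only $p\in\mathcal E$ needs an argument. Apply Lemma 1 to a closed subinterval of $(a,b)$ whose endpoints are close to $a$ and $b$. It gives a nonnegative solution that satisfies the risk inequality. By Steps 1 and 2, there is a positive solution on a larger output set. Pad the first solution with zeros, and mix in a small multiple of the second.

*Step 4: gluing.* Suppose that $f$ is good at $p_0$. Then

$$p\mapsto f+A^\top(AA^\top)^{-1}(\zeta-Af),\qquad A=A(p),$$

is continuous on $S$. It is good at all $p\in S$ near $p_0$, because $\mathcal E$ is closed and $R^p_{[a,b]}$ is continuous on $\mathcal E$. By compactness, finitely many output sets serve all of $S$. Let $T$ be their union with $T_0$.

By Step 2, every $p\in S$ has a good array with outputs $T$. As above, it extends to a continuous good array on a neighborhood of $p$. The good arrays at each point form a convex set, so a partition of unity combines these local choices into $\phi$. ∎

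Given $T$, define the polynomial $D$ and the polynomial matrices $A^\sharp$ and $\Pi$ by

$$D=\det(AA^\top),\qquad A^\sharp=A^\top\operatorname{adj}(AA^\top),\qquad\Pi=D\,\mathrm{Id}-A^\sharp A.$$

Then $AA^\sharp=D\,\mathrm{Id}$ and $A\Pi=0$ identically. By Lemma 2, $D>0$ on $S$.

### A.4 Proof of Theorem 1

**Necessity and the lower bound.** Let $h$ be soft and invariant. For every output $v$, the vector $f_v(p)$ from Appendix A.2 has positive entries on all of $\Delta$. By (5), at each phantom the vector $q-vp$ either vanishes or has both signs.

Suppose that it vanishes. For another output $v'$, the vector $q-v'p=(v-v')p$ is then nonzero and does not have both signs, which is a contradiction. So all outputs lie in $I$. By Appendix A.2, the base rates of phantoms are averages of outputs, and $\chi$ is nonzero with simple roots that are outputs. This proves (3), and Lemma 1 gives the lower bound.

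**Sufficiency.** Assume (3). Apply Lemma 2 with $S=K$ and with $T_0$ the set of roots of $\chi$. This gives $T$ and $\phi$. We turn $\phi$ into a predictor in four steps.

*Step 1: a polynomial solution, possibly with negative entries.* Let $\omega(z)=\prod_{v\in T}(z-v)$. The roots of $\chi$ are simple and lie in $T$, so $\chi$ divides $\omega$. Hence $\omega(m)=r\cdot g$ on $V$, for some real polynomial vector $g$.

On $V$ we have $r\cdot\mathbf 1=0$ and $p\cdot\mathbf 1=1$. Replacing $g$ by $g-(p\cdot g)\mathbf 1$, we may therefore assume that $p\cdot g=0$ on $V$. Then $(q-vp)\cdot g=\omega(m)$ on $V$, for every $v$.

Let $\Lambda_v(z)=\omega(z)/((z-v)\omega'(v))$ be the Lagrange polynomials of $T$, and define

$$f^0_v=\Lambda_v(m)\,\mathbf 1-\frac{g}{\omega'(v)}.$$

On $V$,

$$(q-vp)\cdot f^0_v=(m-v)\Lambda_v(m)-\frac{\omega(m)}{\omega'(v)}=0.$$

We have $\sum_v\Lambda_v=1$. Since $|T|\ge2$, comparing coefficients of $z^{|T|-1}$ gives $\sum_v1/\omega'(v)=0$. Thus $\sum_vf^0_v=\mathbf 1$ identically, and $Af^0=\zeta$ on $V$.

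*Step 2: positivity on the phantoms.* On $K$ we have $A(\phi-f^0)=0$, and so

$$\phi=f^0+\Pi\,\frac{\phi-f^0}{D}.$$

By the Stone–Weierstrass theorem, we can approximate $(\phi-f^0)/D$ uniformly on $K$ by a polynomial array $u$. Put $f=f^0+\Pi u$. Since $A\Pi=0$, we still have $Af=\zeta$ on $V$, and $\sum_vf_v=\mathbf 1$ identically. If the approximation is close enough, compactness ensures that $f$ has positive entries on $K$ and that $\mathcal R(p,f(p))<R^p_{[a,b]}+\epsilon$ on $\mathcal E$.

*Step 3: positivity on the simplex.* Let $Z$ be the sum of the squares of a finite set of generators of $\mathcal I$, scaled so that $0\le Z\le1$ on $\Delta$. Its zero set in $\Delta$ is $K$. Put

$$\tilde f_{v,x}=(1-Z)^Nf_{v,x}+\frac{1-(1-Z)^N}{|T|}.$$

Then $\tilde f=f$ on $K$, and $\sum_v\tilde f_v=\mathbf 1$. At the points of $\Delta$ where all entries of $f$ are positive, so are those of $\tilde f$. The remaining points form a compact set disjoint from $K$, on which $(1-Z)^N\to0$ uniformly. So for large $N$, the array $\tilde f$ is positive on all of $\Delta$.

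*Step 4: from polynomials to a predictor.* We use the theorem of Pólya (1928): if a homogeneous polynomial is positive on $\Delta$, then its product with any sufficiently high power of $\sum_xp_x$ has all its coefficients positive. Homogenize the entries of $\tilde f$ using $\sum_xp_x$. For all large $t$, we obtain

$$\tilde f_{v,x}(p)=\sum_{|\mathbf n|=t}h(v\mid x,\mathbf n)\binom t{\mathbf n}p^{\mathbf n}\quad\text{on }\Delta,\qquad h(v\mid x,\mathbf n)>0.$$

Summing over $v$ and comparing coefficients with $(\sum_xp_x)^t$ gives $\sum_vh(v\mid x,\mathbf n)=1$.

The predictor computes the histogram $\mathbf n$ of its context and outputs $v$ with probability $h(v\mid x,\mathbf n)$. It is soft. In each environment $p\in\mathcal E$, it satisfies $P(H=v\mid X=x,Y)=f_{v,x}(p)$. Therefore it is invariant, and its risk is below $R^p_{[a,b]}+\epsilon$. ∎

### A.5 When the two caps agree

Call an input $x$ *degenerate* at a phantom if $p_x=q_x=0$ there.

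**Lemma 3.** *Suppose that through each phantom with a zero entry there passes a $C^1$ map from an open subset of some $\mathbb R^d$ into the real points of $V$, with the following property. At that phantom, the vanishing coordinates $p_x$, together with the $q_x$ for degenerate $x$, have linearly independent differentials along the map. Then $I$ is the interior of $W$.*

*Proof.* The set $I$ is open and contained in $W$. Conversely, let $v$ be interior to $W$, choose $v'>v$ in $W$, and let $p\in K$. By the submersion theorem, there are positive phantoms $p^j\to p$ with $q_x(p^j)=vp^j_x$ for every $x$ degenerate at $p$. If $p$ is itself positive, we take $p^j=p$.

Since $v'\in W$, some entry of $q(p^j)-v'p^j$ is nonnegative. Along a subsequence it is always the same entry $x$, and this $x$ cannot be degenerate at $p$. In the limit, $q_x-v'p_x\ge0$ with $(p_x,q_x)\ne(0,0)$. Hence $q_x-vp_x>0$. A negative entry is found symmetrically. ∎

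### A.6 Proof of Corollary 1

The laws of $(X,C_t)$ are mutually absolutely continuous across environments, and hence so are the laws of $H$. In environment $e$, the output $H=\mathbb E^e[\eta^e(X)\mid H]$ lies between the essential bounds of $\eta^e$. So $H\in[a,b]$ in every environment, and Lemma 1 gives the lower bound.

For the upper bound, partition the inputs into finitely many cells such that the marginals remain distinct and each $\eta^e$ varies by at most $\delta$ on each cell. A cell that is null in one environment is null in all of them, and we merge it into a non-null cell.

The quantized family satisfies Assumption 1, with $V=K=\mathcal E$. The endpoints of its cap are within $\delta$ of $a$ and $b$. For small $\delta$, the cap therefore contains all base rates, and no environment is blind. So $\chi=1$ and Theorem 1 applies. By Lemma 1, the quantized capped risks tend to $R^e_{[a,b]}$ as $\delta\to0$. ∎

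### A.7 Proof of Theorem 2

The law of the output is a sum over queries $x$ and finite contexts $c$. Each term is a fixed measure multiplied by the positive weight $p_x\prod_ip_{c_i}$. So the laws of $H$ are mutually absolutely continuous across environments. As in Appendix A.6, $H\in[a_0,b_0]$. The claims about base rates and risks follow from $m^e=\mathbb E^eH$ and Lemma 1.

For the converse, apply Lemma 2 with $S=\mathcal E$, noting that $I(\mathcal E)=(a_0,b_0)$. Let $u$ be a polynomial array close to $\phi$ on $\mathcal E$, and put $F=A^\sharp\zeta+\Pi u$. Then

$$AF=D\zeta,\qquad F/D=\phi+\Pi(u-\phi)/D\ \text{ on }\mathcal E.$$

For a close enough approximation, $F/D$ is therefore good at every $p\in\mathcal E$. It remains to output $v$ on the query $x$ with probability $F_{v,x}(p)/D(p)$.

We use Theorem 1 of Nacu and Peres (2005). For each $\delta>0$, it gives an algorithm that turns tosses of a coin with unknown bias $\pi\in[0,1/2-\delta]$ into one toss with bias $2\pi$. The number of tosses used has an exponential tail, uniformly in $\pi$.

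Replace each monomial of $F_{v,x}$ by a product of indicators of distinct context examples. This gives an unbiased estimator of $F_{v,x}(p)$ that uses a fixed number of examples and is bounded in absolute value by some $M_0$. With it we can toss a coin of bias $(1-F_{v,x}(p)/M_0)/2$. This bias is bounded away from $1/2$ on $\mathcal E$. Doubling it and then complementing yields a coin of bias $F_{v,x}(p)/M_0$.

The predictor proceeds in rounds, each using fresh examples. It draws $v$ uniformly from $T$, tosses the corresponding coin, and outputs $v$ on heads. Since $\sum_vF_{v,x}=D$, the output has the required law.

Each round succeeds with probability $D/(M_0|T|)$, which is bounded below on $\mathcal E$. If $\tau>t$, then either more than $\lfloor\gamma t\rfloor$ rounds are needed, or the first $\lfloor\gamma t\rfloor$ rounds read more than $t$ examples. For small $\gamma>0$, both events have uniformly exponentially small probability, the second by a Chernoff bound. ∎

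*Truncation.* Let the predictor output a fixed element of $T$ whenever $\tau>t$. This changes $\sum_v|\mathbb E^e[(Y-v)1_{H=v}]|$ by at most $2P^e(\tau>t)$, which is the bound stated in Section 5.

### A.8 Proof of Proposition 2

Let $b^*=\max_x\eta_x(p^*)$. In the notation of Appendix A.2, define

$$\Gamma(\theta)=\int_{v>b^*}(vp-q)\cdot f_v\,d\nu\quad\text{evaluated at }p=p(\theta).$$

This is a polynomial of degree $O(t+1)$. By (4), $|\Gamma|\le\mathrm{CE}(h)$ on $[0,1]^d$.

Chebyshev's growth bound states that a real polynomial of degree $L$, bounded by $1$ on $[-1,1]$, is bounded by $(2|z|)^L$ at real $z$ with $|z|\ge1$. Applying it in each coordinate gives $\Gamma(\theta^*)\le M_1^{t+1}\mathrm{CE}(h)$, where $M_1$ does not depend on $h$ or $t$.

For all $x$ and $e$, we have $vp^*_x-q_x(p^*)\ge(v-b^*)p^*_x$ and $p^*_x\ge(\min_yp^*_y)\,p^e_x$. The polynomial $p\cdot f_v$ is homogeneous of degree $t+1$, with nonnegative coefficients. Hence

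$$\Gamma(\theta^*)\ge(\min_yp^*_y)^{t+1}\,\mathbb E^e(H-b^*)_+.$$

The lower endpoint is handled symmetrically. Adding the two bounds gives the claim. ∎

### A.9 Proof of Proposition 3

Let $\gamma=\alpha+\beta$ and $Z=\alpha^\top(x-\bar x)$. Then $Z$ is independent of $\bar x$, and $\operatorname{Var}Z=\frac t{t+1}\alpha^\top\Sigma\alpha$.

Suppose that $H$ is invariant. Then $\mathbb E^eH=\gamma^\top\mu^e$ for all $e$. The statistic $\bar x$ is sufficient and complete, so $\mathbb E[H\mid\bar x]=\gamma^\top\bar x$. Write $H=\gamma^\top\bar x+U$, with $\mathbb E[U\mid\bar x]=0$. In each environment,

$$\operatorname{Var}H=\frac{\gamma^\top\Sigma\gamma}{t+1}+\operatorname{Var}U,\qquad\operatorname{Cov}(H,y)=\frac{\gamma^\top\Sigma\alpha}{t+1}+\operatorname{Cov}(U,Z).$$

Invariance makes these two quantities equal. Put $\lambda=(\operatorname{Var}U/\operatorname{Var}Z)^{1/2}$. Dividing by $\operatorname{Var}Z$ and applying the Cauchy–Schwarz inequality gives

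$$\lambda^2+\frac{t_*}{4t}=\frac{\operatorname{Cov}(U,Z)}{\operatorname{Var}Z}\le\lambda.$$

This forces $t\ge t_*$ and $\lambda\le\lambda_t$. The squared error of an invariant predictor is $\operatorname{Var}y-\operatorname{Var}H$, which decreases in $\lambda$.

Conversely, let $t\ge t_*$ and take $U=\lambda_tZ$. Then $\operatorname{Var}H=\operatorname{Cov}(H,y)$. So $y-\xi-H$ is centered, uncorrelated with $H$, and jointly Gaussian with $H$. Hence $\mathbb E^e[y\mid H]=H$, and the bound $\lambda=\lambda_t$ is attained. ∎

### A.10 Proof of Proposition 4

*Part 1.* Let $L=\{h_0=v\}$ be the level set. Then $\mathbb E^e[\eta^e\mid L]=v$ for all $e$, and $0<v<1$. Define

$$g_e(x)=\frac{\eta^e(x)-v}{\operatorname{Var}^e(\eta^e\mid L)},\qquad\text{so that}\quad\mathbb E^e[g_e\mid L]=0,\quad\mathbb E^e[Yg_e\mid L]=1.$$

For each $e'\ne e$, choose an event $B$ with $P^e(B)\ne P^{e'}(B)$. The bounded function

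$$\frac{1_B-P^{e'}(B)}{P^e(B)-P^{e'}(B)}$$

has mean $1$ in $e$ and mean $0$ in $e'$. Evaluate these $k-1$ functions on distinct context examples, and let $\pi_e(c)$ be their product. Then $\mathbb E^{e'}\pi_e=1_{e=e'}$.

Put $g(x,c)=\sum_eg_e(x)\pi_e(c)$, which is bounded, and fix a small $\delta>0$. Outside $L$, output $h_0$. On $L$, output $v\pm\delta$ with probability $(1\pm\delta g(x,c))/2$. Averaging over the context in environment $e$ replaces $g$ by $g_e$. Therefore

$$P^e(H=v\pm\delta\mid L)=\tfrac12,\qquad\mathbb E^e[Y1_{H=v\pm\delta}\mid L]=\tfrac12(v\pm\delta).$$

So the predictor is invariant. By the strict concavity of $\Psi$, its risk is smaller than that of $h_0$ in every environment.

*Part 2.* In the two-bit model,

$$p_u=\tfrac14(1+\sigma\rho\,u_1u_2),\qquad q_u=\tfrac18(1+\sigma u_1)(1+\rho u_2).$$

Distinct values of $\rho$ give distinct marginals. For $\rho\ne0$, the Bayes predictor is not constant on $\{u_1=1\}$. So part 1 applies whenever $t\ge k-1$.

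Now let $t\le k-2$, and let $h$ be invariant. For every $B$, the quantity $\mathbb E^\rho[(Y-H)1_{H\in B}]$ is a polynomial in $\rho$ of degree at most $k-1$. It has $k$ roots, so it vanishes identically, and $h$ is calibrated at $\rho=0$. There $\eta=(1\pm\sigma)/2$, so $|H-1/2|\le\sigma/2$. Every pair $(x,c)$ has positive probability at $\rho=0$, so this bound holds in all environments. Hence $R^e(h)\ge\Psi((1+\sigma)/2)$, which is the risk of the shape predictor.

Finally, a predictor that beats the shape predictor must differ from it with positive probability on some $(x,c)$. At $\rho=0$, this pair has positive probability and the shape predictor is the unique Bayes predictor. The other predictor is therefore strictly worse there. ∎

## Appendix B Related work

**Invariance and context.** Peters et al. (2016) and Arjovsky et al. (2019) developed invariant prediction, and Rosenfeld et al. (2021) and Kamath et al. (2021) studied its failures. Wald et al. (2021) identified it with multi-domain calibration. They observed that calibration extends to linear combinations of environments, and they bounded the number of environments that linear predictors need. These works concern predictors without context. Equation (5) extends the observation about linear combinations to every context length.

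Prediction from unlabeled samples of the test environment goes back to Blanchard et al. (2011). Müller et al. (2023) study when it lowers risk. Zuo and Wang (2026) use summaries of the environment to select covariates, and Goddard and Xiang (2026) plug estimates from test inputs into a relation shared across environments. Our question and the linear example come from Gupta et al. (2023). We know of no earlier characterization of exact invariance with a finite context, or of its limiting risk.

**Bernoulli factories and other tools.** Producing a prescribed output law from samples of an unknown distribution is the Bernoulli factory problem of Keane and O'Brien (1994). The use of Pólya's theorem in that setting is due to Mossel and Peres (2005). Our sequential sampler combines the doubling algorithm of Nacu and Peres (2005) with the Bernoulli race of Dughmi et al. (2017).

The closest relative of our positive phantoms is the theorem of Niazadeh et al. (2021). They show that the polytopes admitting a factory are exactly the affine slices of the cube. In our problem the output law is not prescribed, and the bound on the sample size adds the obstruction from complex points.

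The gluing step in Lemma 2 is the standard selection argument of Michael (1956). Viewing calibrated scores as mean-preserving contractions, as in Lemma 1, is classical; see Reich and Vijaykumar (2020) for its use across groups.
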